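# ARBITRARILY SLOW CONVERGENCE OF REGULARIZED TIME-STEPPING FOR MONOTONE LINEAR DIFFERENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proved convergence theorems for Tikhonov regularized time-stepping applied to differential variational inequalities (DVIs). We show that no rate can be added to these theorems, even for linear DVIs with constant coefficients, a polyhedral feasible set and a monotone constraint. Given any function $\varphi$ with $\varphi(0+)=0$, we construct a linear complementarity system with 20 states that has a unique state trajectory from every initial state. For one initial state, the implicit scheme converges to a piecewise quadratic trajectory, but its error is at least $\varphi(h+\mu)$. This holds for every sufficiently small stepsize $h$ and regularization parameter $\mu$, and for every choice of solutions in the subproblems. With rational data, the error can exceed a negative power of $\log(1/(h+\mu))$. A second example, on a cube, has fixed rational matrices and an initial state depending on $\varphi$. It satisfies the same bound $\varphi(h+\mu)$, although every regularized step is uniquely solvable and the multipliers converge strongly.

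**Keywords:** differential variational inequality, linear complementarity system, Tikhonov regularization, error lower bound, Diophantine approximation.

**AMS Subject Classifications:** 90C33, 65L70, 34A36

## 1. Introduction

For a closed convex set $\Omega\subseteq R^m$ and a map $\Phi:\Omega\to R^m$, write $\mathrm{SOL}(\Omega,\Phi)$ for the set of $y\in\Omega$ with $(v-y)^T\Phi(y)\ge0$ for all $v\in\Omega$. We consider the linear DVI

$$\dot x=Ax+By+f,\qquad y\in \mathrm{SOL}(\Omega,\,Qx+g+M(\cdot)),\qquad x(0)=x^0,\quad t\in[0,3].\tag{1.1}$$

All data are constant and $M$ is positive semidefinite. A weak solution consists of an absolutely continuous $x$ and an integrable $y$ satisfying (1.1) almost everywhere. For $\Omega=R^m_+$, problem (1.1) is a monotone linear complementarity system (LCS).

The regularized implicit scheme of Chen and Wang [7] is

$$x^{i+1}=x^i+h(Ax^{i+1}+By^{i+1}+f),\qquad y^{i+1}\in\mathrm{SOL}(\Omega,\,Qx^{i+1}+g+(M+\mu I)(\cdot)),\tag{1.2}$$

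where $3/h$ is an integer. A *numerical solution* $(x^h_\mu,y^h_\mu)$ is any solution of (1.2), with $x$ interpolated linearly and $y=y^{i+1}$ on $(ih,(i+1)h]$. We allow $\mu=0$, which includes the least-norm scheme of Han et al. [11]. We also allow $h=0$, meaning the solution of (1.1) with $M+\mu I$ in place of $M$. Throughout,

$$\varepsilon=h+\mu>0.$$

If the multipliers are bounded, Theorems 2.8 and 3.2 of [7] give convergent subsequences. They identify the limit as a weak solution when the multipliers converge in $L^2$. The finer Theorems 2.10 and 3.3 of [7] assume that the state error is $O(\mu)$, as it is in Example 2.2 there. We ask whether some rate, however poor, must hold when the solution is unique.

Rates are known under additional structure. Error bounds for constraints with Lipschitz solution maps are given in [6]. Chen, Guo and Lee [5] recently proved first order convergence for strongly monotone stochastic systems, and observed similar behavior numerically without strong monotonicity. Passive systems can be written as maximal monotone evolutions [4], for which estimates of order $1/2$ are classical [3]. The general compactness arguments [8, 15] give no rate. If the data may contain an arbitrary function, slow convergence is easy to arrange.

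**Example 1.1.** *Let $\dot x=y$ and $y\in\mathrm{SOL}([0,1],-g(t))$, where $g$ is Lipschitz and positive for $t>0$. Then $y=1$ and $y_\mu=\min(1,g/\mu)$. The state error is at least half the measure of $\{g\le\mu/2\}$, which decays as slowly as we like if $g$ is flat enough at $0$.*

Constant coefficients exclude this device. In the static polyhedral problem they even force a rate, because a bounded Tikhonov path is semialgebraic and so converges like a power of $\mu$. We prove that the dynamic problem has no rate at all. For every $\varphi$ with $\varphi(0+)=0$, two examples have state error at least $\varphi(\varepsilon)$ for *all* small $\varepsilon$. No coupling of $h$ and $\mu$, and no choice of subsequence, avoids the bound.

- Theorem 3.5 gives a monotone LCS whose state trajectory is unique for every initial state. Only $B$ depends on $\varphi$, through two real numbers. A rational $B$ already rules out every positive order.
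- Theorem 4.1 gives a DVI on a cube with $M=0$ and fixed rational matrices, in which only $x^0$ depends on $\varphi$. The solution from $x^0$ is unique, the regularized steps are uniquely solvable, and the multipliers converge in $L^2$.

We know of no earlier lower bound of this kind for (1.1). The closest negative results concern nonuniqueness in relay systems [10, 14] and the behavior of regularizations at a homogeneous singularity [9]. Arbitrarily slow approximation is known for stochastic differential equations [12], where the rate is built into a coefficient function. We borrow the relay spiral from Filippov [10]. The use of two numbers with alternating rational approximations goes back to Khintchine [13] and was used in dynamics by Yoccoz [16].

Section 2 writes relay systems in the form (1.1) and builds a switch that the scheme operates too late. Sections 3 and 4 contain the two examples. We write $\|\cdot\|$ for the maximum norm, $\|x\|_C=\sup_t\|x(t)\|$, and $\langle\vartheta\rangle$ for the distance from $\vartheta$ to the integers.

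## 2. Regularization of relay systems

### 2.1. Complementarity formulation

Let $H(a)=0$ for $a<0$, $H(0)=[0,1]$, and $H(a)=1$ for $a>0$. Put $\operatorname{Sgn}a=H(a)-H(-a)$. A *relay system* is an inclusion

$$\dot x\in Ax+f+\sum_j b_jH(N_j(x)),\tag{2.1}$$

where each $N_j$ is built from affine functions by maxima, minima and linear combinations. Solutions exist for all positive times, since the right side is upper semicontinuous with convex compact values and linear growth [1].

A *$\delta$-trajectory* of (2.1) is an absolutely continuous function satisfying

$$\dot x=Ax+f+\sum_jb_ju_j+e,\qquad \|e\|\le\delta,\quad u_j\in[0,1],\quad u_j=H(N_j(x))\ \text{ if }|N_j(x)|>\delta .$$

For a field $F=\sum b_jH(N_j)$ and a function $\gamma$ of the same type as the $N_j$, define

$$[F\mid\gamma]=\sum b_jH(\min(N_j,\gamma)).$$

This field equals $F$ where $\gamma>0$ and vanishes where $\gamma<0$. Along a $\delta$-trajectory it acts as a $\delta$-perturbation of $F$ where $\gamma>\delta$, and as one of $0$ where $\gamma<-\delta$.

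Each $N=N_j$ is a difference of two maxima of affine functions. Subtracting one of these functions from all of them gives

$$N=\max_{k\in I_+}\ell_k-\max\{0,\ \ell_k\ (k\in I_-)\}$$

with disjoint index sets $I_\pm$. If $N$ is affine we take $I_+=\{1\}$ and $I_-=\emptyset$. Replace $H(N)$ by $U=\sum_{k\in I_+}y_k$, where

$$0\le y_k\perp\lambda-\ell_k(x)\ge0\quad(k\in I_+\cup I_-),\qquad 0\le\lambda\perp1-\sum_ky_k\ge0 .\tag{2.2}$$

Doing this for every relay gives an LCS with skew-symmetric $M$, the *complementarity form* of (2.1). The vectors $b_j$ enter only through $B$.

If all $N_j$ are affine, there is also a *cube form*. It has $M=0$, $\Omega=[0,1]^m$, $(Qx+g)_j=-N_j(x)$, and $U=y_j$.

**Lemma 2.1.** *For either form the following hold.*

*(a) The states of the weak solutions are exactly the solutions of (2.1).*

*(b) For small $\varepsilon$, numerical solutions exist, they are uniformly bounded, and $x^h_\mu$ is a $C_0\varepsilon$-trajectory of (2.1). The constant $C_0$ is uniform for $b_j$ and $x^0$ in bounded sets.*

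*(c) If (2.1) has only one solution $x^*$ from $x^0$, then $\|x^h_\mu-x^*\|_C\to0$ as $\varepsilon\to0$.*

*Proof.* Consider (2.2) with regularization $\mu\ge0$. Put $S=\sum y_k$ and $\ell^*=\max(0,\max_k\ell_k)$. The conditions are

- $\lambda+\mu y_k\ge\ell_k$, with equality if $y_k>0$;
- $S\le1+\mu\lambda$, with equality if $\lambda>0$.

They imply $\ell^*-\mu S\le\lambda\le\ell^*$ and $S\le1+\mu\ell^*$. They also give $y_k=0$ whenever $\ell_k<\ell^*-\mu S$. Hence

$$N>\mu S\ \Rightarrow\ U=1+\mu\lambda,\qquad N<-\mu S\ \Rightarrow\ U=0 .\tag{2.3}$$

If $\mu=0=N$, any $U\in[0,1]$ is obtained as follows. Put weight $U$ on a maximizing index in $I_+$. If $\ell^*>0$, put the remaining weight on a maximizing index in $I_-$. This choice can be made measurably, which proves (a).

The set of multipliers at $x$ is nonempty, convex and compact. It has closed graph and linear growth in $x$. Kakutani's theorem therefore solves each step for small $h$. For $h=0$ the regularized problem is a Lipschitz differential equation. Gronwall's inequality bounds the states, and with them the multipliers and velocities. Thus $x^{i+1}-x^h_\mu(t)=O(h)$ on each step, and (2.3) gives (b) with $u_j=\min(U,1)$. The cube form is treated in the same way, using $y_j=\operatorname{mid}(0,N_j/\mu,1)$ for $\mu>0$.

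For (c), take a subsequence along which the states converge uniformly and the $u_j$ converge weakly. Where $N_j$ is nonzero at the limit state, $u_j$ is eventually equal to the correct value of $H$. So the limit solves (2.1) and equals $x^*$. □

### 2.2. A delayed switch

Both examples contain the subsystem

$$\dot\tau=1,\qquad\dot w=-2\tau,\qquad\dot v\in3H(w-v),\qquad\dot\omega\in1+H(2v-w),\tag{2.4}$$

with initial state $(\tau,w,v,\omega)=(-1,-1,-1,-3)$. Its solution has $\tau=t-1$, $w=-\tau^2$, and

$$(v,\omega)=(w,\,t-3)\quad(t\le1),\qquad (v,\omega)=(0,\,2(t-2))\quad(t\ge1).$$

**Lemma 2.2.** *System (2.4) has a unique solution from every initial state, and $2v\ne w$ almost everywhere along it. For the initial state above and small $\varepsilon$, every numerical solution, in either form, satisfies $\dot\omega\ge1$ and*

$$\omega(t)\le2(t-2)-\sqrt\varepsilon/3\qquad(3/2\le t\le3).\tag{2.5}$$

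*Proof.* The inclusion for $v$ is nonincreasing in $v$, so $v$ is unique. Almost everywhere $\dot v\in\{0,3,-2\tau\}$. Almost everywhere on $\{2v=w\}$ we also have $\dot v=-\tau$, and hence $\tau\in\{0,-3\}$. This set of times is null, so $\omega$ is unique.

In either form, the output of a relay with affine argument $N$ satisfies $0\le U\le1+O(\varepsilon)$. Moreover, $U>0$ implies $N\ge\mu U$.

Let $h>0$. At the grid points $t_i=ih$ we have $\tau_i=t_i-1$ and

$$w_i=-\tau_i^2-ht_i\le-h+h^2/4 .$$

The sequence $w_i$ is nondecreasing while $\tau_i\le0$. Since $v$ can increase in step $i$ only if $v_i\le w_i$, we have $v_i\le\max_{j\le i}w_j$.

Let $U_i$ be the output of the relay $H(2v-w)$. If $\tau_i\le0$, then $2v_i-w_i\le w_i<0$, so $U_i=0$. If $0<\tau_i\le\sqrt\varepsilon/2$, then

$$2v_i-w_i\le\tau_i^2-h(1-\tau_i-h/2)\le\varepsilon/4-h/2<\mu/4,$$

so $U_i\le1/4$. For $h=0$ the same conclusions follow from $v(t)\le\max_{[0,t]}w$. Integrating $\dot\omega=1+U$ gives $\omega(t)\le2(t-2)-\frac38\sqrt\varepsilon+O(\varepsilon)$ for $t\ge3/2$. □

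The numerical $\omega$ therefore changes sign at least $\sqrt\varepsilon/6$ too late. This delay is much larger than the $O(\varepsilon)$ perturbations in Lemma 2.1.

## 3. A well-posed linear complementarity system

We build a homogeneous relay system that cannot leave the origin but moves away quickly from points very close to it. Two expanding spirals rotate at incommensurate rates, and a memory records how close they have come to being aligned. A clock lets them advance at a speed proportional to this record. A trajectory coming out of the origin would already have made infinitely many turns, so its record would be zero and it could not advance. A trajectory starting near the origin has only a finite history.

Constants in this section do not depend on the parameter $\theta\in[1,2]$. We put

$$a_\theta(L)=\min\{\langle\tfrac12+k\theta\rangle:\ k\in\mathbb Z,\ 0\le k\le L\}.$$

### 3.1. Two spirals and a memory

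Let $J(z_1,z_2)=(-z_2,z_1)$. For $2\le\Lambda\le4$, consider

$$z'\in S_\Lambda(z):=(\tfrac12I+\beta J)\operatorname{Sgn}z,\qquad\beta=\frac{\Lambda+1}{2(\Lambda-1)}\in[\tfrac56,\tfrac32],\tag{3.1}$$

where $\operatorname{Sgn}$ acts componentwise. We call the independent variable $s$.

Away from the origin, solutions cross the axes counterclockwise with normal speed at least $\beta-\frac12\ge\frac13$, and so are unique. Each component has speed at most $2$. The norm $\|z\|_1$ grows at unit speed and is multiplied by $\Lambda$ from one axis to the next.

Along such a solution define the phase $\vartheta=\text{const}+\log\|z\|_1/(2\log\Lambda)$, normalized to be an integer when $z_2=0$. Then $|z_2|=\chi(\vartheta)\|z\|_1$, where $\chi$ is continuous, has period one, and is given by

$$\chi(\vartheta)=\frac{\Lambda(1-\Lambda^{-2\vartheta})}{\Lambda-1}\quad(0\le\vartheta\le\tfrac12),\qquad\chi(\vartheta)=\frac{\Lambda^{-2\vartheta}-1}{\Lambda-1}\quad(-\tfrac12\le\vartheta\le0).$$

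In particular, $\chi(0)=0$ and $\chi(\vartheta)\ge\langle\vartheta\rangle/2$.

For $Z=(\xi,\eta,d_1,d_2)\in R^6$, let $Z'\in F_\theta(Z)$ be the system

$$\begin{aligned}
\xi'&\in S_2(\xi),& d_1'&\in40\,[\operatorname{Sgn}(16d_2-d_1)\mid\xi_2],\\
\eta'&\in S_{4^{1/\theta}}(\eta),\qquad& d_2'&\in4\,[\operatorname{Sgn}(\min(|d_1|,|\eta_2|)-d_2)\mid-\xi_2].
\end{aligned}\tag{3.2}$$

From now on $\vartheta$ and $\chi$ refer to $\eta$. Set

$$D(Z)=\min\{\max(d_1,d_2),\|\xi\|_1,\|\eta\|_1\},\qquad Z^*=((1,0),(0,1),1,1).$$

**Lemma 3.1.** *(a) Solutions of (3.2) are locally unique in forward time from every point with $D>0$.*

*(b) If $\theta$ is irrational, every solution with $Z(0)=0$ satisfies $D(Z(s))\le0$ for some arbitrarily small $s>0$.*

*(c) There is $c>0$ with the following property. Let $Z$ be a $\delta$-trajectory on $[s_0,\bar s]\subset(0,2]$ with $Z(s_0)=s_0Z^*$. If $0<a\le a_\theta(\log(2/s_0))$ and $\delta\le c\,a\,s_0$, then*

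$$\|Z(s)\|\le41s,\qquad D(Z(s))\ge as/10\qquad(s_0\le s\le\bar s).$$

*Proof.* (a) Both spirals are nonzero, so they are locally unique, and $\xi_2$ has a fixed nonzero sign just after the initial time. One of $d_1,d_2$ is then constant. The other solves a scalar inclusion $d'\in K\operatorname{Sgn}(\ell(s)-d)$ with known $\ell$, which has a unique solution by monotonicity.

(b) If either spiral stays at the origin for a positive time, the claim is clear. Otherwise $\|\xi\|_1=\|\eta\|_1=s$, $|d_1|\le40s$ and $|d_2|\le4s$.

A *cycle* is one revolution of $\xi$, beginning on the positive first axis. A cycle beginning at $s$ ends at $16s$ and increases $\vartheta$ by $\theta$. It has two halves.

- On $(s,4s)$, $d_2$ is constant and $d_1$ moves at speed $40$ toward $16d_2$. The initial distance is at most $104s<40\cdot3s$, so $d_1$ arrives.
- On $(4s,16s)$, $d_1$ is constant and $d_2$ moves at speed $4$ toward a target of speed at most $2$. The initial distance is at most $20s<2\cdot12s$, so $d_2$ catches the target and follows it.

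Consequently

$$d_1(16s)=16d_2(s),\qquad d_2(16s)=\min\{16|d_2(s)|,\ |\eta_2(16s)|\}.\tag{3.3}$$

Applying (3.3) to all earlier cycles shows that, at the end $s$ of any cycle,

$$0\le d_2(s)/s\le\inf_{k\ge0}\chi(\vartheta(s)-k\theta)=0 .$$

The infimum vanishes because $\theta$ is irrational. Thus $d_2=0$ at the end of every cycle, and (3.3) gives $d_1=0$ there as well.

(c) The first bound follows from $\|Z'\|\le40+\delta$. Put $\nu=\delta/s_0$, which is small.

Each spiral crosses a strip $|z_i|\le\delta$ in time $O(\delta)$. Outside these strips its velocity is within $\delta$ of the exact constant value. Let $s_l$ be the successive times at which it lies on an axis, and let $\rho_l=\|z(s_l)\|_1$. Then

$$\rho_{l+1}=\Lambda\rho_l+O(\delta),\qquad s_{l+1}-s_l=\rho_{l+1}-\rho_l+O(\delta).$$

Summing a geometric series shows that both $\rho_l$ and $s_l$ equal $\Lambda^ls_0(1+O(\nu))$. Each spiral is therefore within $O(\nu s)$ of the exact one at time $s$. In particular, cycle $k$ ends at time $16^ks_0(1+O(\nu))$, and at that time

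$$|\eta_2|=16^ks_0\big(\chi(\tfrac12+k\theta)+O(\nu)\big).$$

Only indices $k\le\log(2/s_0)$ occur.

The two strict inequalities used in (b) persist when $c$ is small. The moving variable thus gets within $\delta$ of its target in each half cycle, and the held variable changes by $O(\delta)$. The passages through $|\xi_2|\le\delta$ add errors $O(\delta)$. So (3.3) holds between consecutive cycle ends up to $O(\delta)$. Dividing by $16^ks_0$ and summing the errors geometrically, we find that at the end of cycle $k$ (or initially, if $k=0$)

$$d_2\ge16^ks_0\,(a/2-O(\nu)).$$

In the first half of the next cycle this gives $d_2\ge(a/8-O(\nu))s$. In the second half it gives $d_1\ge(a/2-O(\nu))s$. Both spirals have norm at least $s/2$, and $\nu\le ca$, so $D\ge as/10$ for small $c$. □

### 3.2. The clock

For $X=(p,q,Z)\in R^8$, put $r=|p|+|q|$, $\kappa=1/200$, and

$$W=\min\{\kappa D(Z),\ q/4-\kappa\|Z\|\},\qquad\gamma=\min\{-p,\ p+W\}.$$

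Let $\dot X\in G_\theta(X)$ be the relay system

$$\dot p\in-\operatorname{Sgn}q,\qquad\dot q\in\operatorname{Sgn}p+H(\gamma),\qquad\dot Z\in[F_\theta(Z)\mid\gamma].\tag{3.4}$$

Where $\gamma<0$, the point $(p,q)$ runs counterclockwise around a square $r=\text{const}$ and $Z$ is frozen. Where $\gamma>0$, that is, where $-W<p<0$, we have $\dot r=1$ and $Z$ follows (3.2).

We need two facts about $\delta$-trajectories for small $\delta\ge0$. First, $|\dot q|\le2+\delta$ and $\|\dot Z\|\le40+\delta$ give $|\dot W|\le3/4$. Hence

$$p\text{ and }p+W\text{ decrease at rate at least }1/5\text{ while }q>\delta.\tag{3.5}$$

Second, $\gamma\ge-\delta$ gives $p\le\delta$ and $W\ge-p-\delta$. Hence

$$\gamma\ge-\delta\quad\Longrightarrow\quad q\ge4|p|+4\kappa\|Z\|-12\delta.\tag{3.6}$$

**Lemma 3.2.** *If $\theta$ is irrational, (3.4) has a unique forward solution from every initial state.*

*Proof.* Write $\dot p=-\sigma_q$ and $\dot q=\sigma_p+u$, where $\sigma_p\in\operatorname{Sgn}p$, $\sigma_q\in\operatorname{Sgn}q$ and $u\in H(\gamma)$. Almost everywhere,

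$$\dot r=\sigma_p\dot p+\sigma_q\dot q=\sigma_qu.$$

By (3.6), $u>0$ implies $q>0$ or $X=0$. Also $\dot r=0$ almost everywhere on $\{r=0\}$. So $r$ is nondecreasing. It suffices to prove local uniqueness from each state, and there are four cases.

*Case 1: $\gamma<0$.* Locally $Z$ and $r$ are constant. The point $(p,q)$ moves uniquely around its square, or stays at the origin if $r=0$. This case includes all states with $r=0$ and $Z\ne0$.

*Case 2: $r>0$, $\gamma\ge0$ and $p+W=0$.* By (3.6), $q>0$. By (3.5), $\gamma<0$ immediately afterwards along every solution, so the motion is that of Case 1.

*Case 3: $r>0$, $\gamma\ge0$ and $p+W>0$.* Now $\gamma>0$ immediately afterwards, so $(\dot p,\dot q)=(-1,0)$ and $\dot Z\in F_\theta(Z)$. Since $W>-p\ge0$, we have $D>0$, and Lemma 3.1(a) applies.

These cases give forward uniqueness from all states with $r>0$.

*Case 4: $X=0$.* The zero function is a solution. Suppose that another solution leaves $0$. While $r=0$, the vector $Z$ is locally constant wherever it is nonzero, so it remains zero. Hence there is a last time $t_1$ with $r=0$, and $X(t_1)=0$. Fix $t_2>t_1$.

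By (3.5) and (3.6), the zeros of $\gamma$ after $t_1$ are isolated. Between them, either $r$ and $Z$ are constant, or $\dot r=1$ and $\dot Z\in F_\theta(Z)$. Therefore $Z(t)=\zeta(r(t))$, where $\zeta$ solves (3.2) on $[0,r(t_2)]$ with $\zeta(0)=0$.

Lemma 3.1(b) gives $s\in(0,r(t_2))$ with $D(\zeta(s))\le0$. Start from a time at which $r=s$. As long as $Z$ is frozen, we have $W\le0$ and hence $\gamma\le-|p|$. Running around the square forever with $Z$ frozen is thus a solution. By uniqueness for $r>0$ it is the only one, which contradicts $r(t_2)>s$. □

Put $X^*=(1,0,Z^*)$.

**Lemma 3.3.** *There are $c_0,\delta_0>0$ with the following property. Suppose that*

$$0<\delta\le\delta_0,\qquad\delta^{2/3}\le r_0\le1,\qquad a:=a_\theta(\log(1/\delta))\ge\delta^{1/10}.$$

*Then every $\delta$-trajectory of (3.4) on $[0,1/2]$ with $\|X(0)-r_0X^*\|\le\delta$ satisfies $\max r\ge c_0a$.*

*Proof.* We may assume $R:=\max r<1$. Divide the motion of $(p,q)$ into *turns* around the origin, each ending on the positive $p$-axis. For now we consider only the first $K=\lceil\delta^{-1/8}\rceil$ turns, or as much of them as occurs in $[0,1/2]$.

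*Step 1: removing the clock.* As long as $r\ge r_0/2$, which is much larger than $\delta$, (3.6) shows that $\gamma\ge-\delta$ forces $q>\delta$. The axes are therefore crossed transversally and counterclockwise. Together with (3.5), this shows that in each turn the times with $\min(|p|,|q|,|\gamma|)\le\delta$ have measure $O(\delta)$. At the other times,

- $\dot r=1+O(\delta)$ if $\gamma>\delta$;
- $\dot r=O(\delta)$ and $\dot Z=O(\delta)$ if $\gamma<-\delta$.

At these other times $|\dot p|\ge1-\delta$, and $p$ is monotone on each half turn. So a turn lasts at most five times the largest value of $r$ on it.

Let $E=\{t:\gamma>\delta\}$, and define $s$ and $\zeta$ by

$$s(t)=r_0+|E\cap[0,t]|,\qquad\zeta(s(t))=r_0Z^*+\int_{E\cap[0,t]}\dot Z\,dt'.$$

Then

$$r(t)=s(t)+O(K\delta),\qquad Z(t)=\zeta(s(t))+O(K\delta).$$

It follows that $\zeta$ is a $\delta'$-trajectory of (3.2) with $\delta'=C\delta^{7/8}$. Since $7/8>2/3+1/10$, the ratio $\delta'/(ar_0)$ tends to zero with $\delta$. Thus the condition $r\ge r_0/2$ persists, and $s\le2R<2$. Also $\log(2/r_0)\le\log(1/\delta)$. Lemma 3.1(c) now gives

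$$\|\zeta(s)\|\le41s,\qquad D(\zeta(s))\ge as/10 .$$

*Step 2: growth in one turn.* Let $s_j$ be the value of $s$ at the start of turn $j$. Consider the part of this turn on which $q>0$ and $\delta<-p\le\kappa as_j/20$. There $s\ge s_j$ and $q\ge s-\kappa as/20-O(\delta')$. Since $41\kappa=0.205$,

$$W\ge\min\{\kappa as/10,\ \ s/4-41\kappa s-\kappa as/80\}-O(\delta')\ge\kappa as_j/15 .$$

Hence $\gamma>\delta$ on this whole part, which lasts at least $\kappa as_j/30$. Every completed turn therefore satisfies

$$s_{j+1}\ge(1+\kappa a/30)\,s_j.\tag{3.7}$$

*Step 3: elapsed time.* We have $Ka\ge\delta^{-1/40}$, so $r_0(1+\kappa a/30)^K>2$ for small $\delta$. Thus fewer than $K$ turns are completed, and the estimates above hold on all of $[0,1/2]$.

Each turn, including the last incomplete one, lasts at most six times the value of $s$ at its end. These values are at most $2R$. Summing backwards with (3.7) gives $1/2\le CR/a$. □

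### 3.3. The lower bound

A single irrational number can approach $1/2$ quickly along its multiples at some scales. We use two, so that at every scale one of them does not.

**Lemma 3.4.** *If $\psi(L)\to0$ as $L\to\infty$, there are irrational $\theta_1,\theta_2\in[1,2]$ such that*

$$\max\{a_{\theta_1}(L),a_{\theta_2}(L)\}\ge\psi(L)\qquad\text{for all large }L.$$

*Proof.* We may assume that $\psi$ is nonincreasing. Put $e_1=1$, $e_2=2$, and $L_j=3^{e_{j+2}-e_j}/6$. For $j\ge2$, choose the integer $e_{j+1}\ge2e_j$ so large that $\psi(L_{j-1})\le3^{-e_j}/4$. Define

$$\theta_1=1+\sum_{j\text{ odd}}3^{-e_j},\qquad\theta_2=1+\sum_{j\text{ even}}3^{-e_j}.$$

Neither ternary expansion is eventually periodic, so both numbers are irrational.

Let $i\equiv j\pmod2$. Then $\theta_i$ is within $\frac32\,3^{-e_{j+2}}$ of a multiple of $3^{-e_j}$. Every multiple of $3^{-e_j}$ is at distance at least $3^{-e_j}/2$ from $\frac12+\mathbb Z$. Hence, for $L_{j-1}\le L\le L_j$,

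$$a_{\theta_i}(L)\ge3^{-e_j}/4\ge\psi(L).$$

These intervals cover all large $L$. □

**Theorem 3.5.** *There are rational data $A\in R^{20\times20}$, $Q$, $M=-M^T$, $f$, $g$, $x^0$ with the following property. For every function $\varphi$ with $\varphi(0+)=0$, there is a real matrix $B$ such that (1.1) with $\Omega=R^m_+$ satisfies:*

*(1) From every initial state there is a weak solution for all $t\ge0$, and its state trajectory is unique. The trajectory $x^*$ from $x^0$ is a polynomial of degree at most two on each of $[0,1]$, $[1,2]$ and $[2,3]$.*

*(2) For small $h+\mu$, numerical solutions exist and have uniformly bounded multipliers. Moreover, $\|x^h_\mu-x^*\|_C\to0$ as $h+\mu\to0$.*

*(3) There is $\varepsilon_0>0$ such that every numerical solution with $0<h+\mu\le\varepsilon_0$ satisfies*

$$\|x^h_\mu-x^*\|_C\ge\varphi(h+\mu).$$

*There are also a rational matrix $B$ and a constant $C$ for which (1)–(3) hold with $\varphi(\varepsilon)=(\log(1/\varepsilon))^{-C}$.*

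*Proof.* Let $\theta_1,\theta_2\in[1,2]$ be irrational. Take the complementarity form of (2.4) together with

$$\dot X_i\in[G_{\theta_i}(X_i)\mid\omega]+X^*H(-\omega),\qquad X_i(0)=-2X^*,\qquad i=1,2.\tag{3.8}$$

There are $4+2\cdot8=20$ states. The numbers $\theta_i$ occur only in the coefficient $\beta$ of (3.1), and hence only in $B$. All other data are rational and fixed.

For any initial state, $\omega$ is unique and strictly increasing by Lemma 2.2. While $\omega<0$ we have $\dot X_i=X^*$. Afterwards $X_i$ solves (3.4), so it is unique by Lemma 3.2. From $x^0$ we get $X_i=(t-2)X^*$ on $[0,2]$ and $X_i=0$ on $[2,3]$. Lemma 2.1 now gives (1) and (2).

Consider a numerical solution with small $\varepsilon$, and let $t_*$ be the zero of its component $\omega$. By (2.5) and (2),

$$r_0:=t_*-2\ge\sqrt\varepsilon/6,\qquad r_0\to0\ \text{ as }\varepsilon\to0.$$

Since $\dot\omega\ge1$, we have $|\omega|>C_0\varepsilon$ whenever $|t-t_*|>C_0\varepsilon$. By Lemma 2.1(b),

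$$X_i(t_*+C_0\varepsilon)=r_0X^*+O(\varepsilon),$$

and from that time on $X_i$ is a $C_0\varepsilon$-trajectory of (3.4).

Apply Lemma 3.3 with $\delta=C_1\varepsilon$, where $C_1$ is large and independent of $\theta_1,\theta_2$. For small $\varepsilon$ we have $\delta^{2/3}\le r_0\le1$, and the next half unit of time lies in $[2,3]$. The exact $X_i$ vanish there. Therefore

$$\|x^h_\mu-x^*\|_C\ge\frac{c_0}2\max_{i=1,2}a_{\theta_i}(\log(1/\delta)),\tag{3.9}$$

provided that the maximum is at least $\delta^{1/10}$. Statement (3) follows by choosing $\theta_1,\theta_2$ from Lemma 3.4 with

$$\psi(L)=\max\{e^{-L/10},\ 2\varphi(e^{-L}/C_1)/c_0\}.$$

For the last assertion take $\theta_1=\theta_2=\theta=\log4/\log3$. The second spiral then has $\Lambda=3$ and $\beta=1$, so $B$ is rational. Baker's theorem [2, Theorem 3.1] gives a constant $C'$ such that

$$|i\log2-j\log3|\ge(2+|i|+|j|)^{-C'}$$

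for all integer pairs $(i,j)\ne(0,0)$. For the integer $l$ nearest to $\frac12+k\theta$,

$$\langle\tfrac12+k\theta\rangle=\frac{|4k\log2-(2l-1)\log3|}{2\log3}.$$

Hence $a_\theta(L)\ge L^{-C'-1}$ for large $L$, and (3.9) gives the claim with $C=C'+2$. □

## 4. A linear DVI on a cube

Theorem 3.5 does not assert uniqueness of the multipliers, their strong convergence, or unique solvability of the steps. The next example shows that these properties do not yield a rate either.

**Theorem 4.1.** *There are rational $A,B,Q,f,g$, with $x\in R^{12}$, $M=0$ and $\Omega=[0,1]^{16}$, that have the following property. For every $\varphi$ with $\varphi(0+)=0$, there is an initial state $x^0$ such that, for $h\ge0$ and $\mu>0$:*

*(1) Problem (1.1) has exactly one weak solution $(x^*,y^*)$, and every step of (1.2) has exactly one solution.*

*(2) As $h+\mu\to0$, $x^h_\mu\to x^*$ uniformly and $y^h_\mu\to y^*$ in $L^2$.*

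*(3) $\|x^h_\mu-x^*\|_C\ge\varphi(h+\mu)$ whenever $h+\mu$ is sufficiently small.*

*Proof.* Take the cube form of (2.4) together with

$$\dot\xi\in-S_2(\xi),\qquad\dot\eta^i\in-S_3(\eta^i),\qquad\dot o_i\in H(N^i),\qquad i=1,2,$$

where

$$N^i=6\xi_2-8\eta^i_2+(2\tau-2-\omega).$$

Let $o_i(0)=0$, $\xi(0)=(3,0)$ and $\|\eta^i(0)\|_1=3$. Each spiral then has norm $\rho=3-t$ and solves (3.1) as a function of $\rho$.

The spiral $\xi$ meets the first axis at $\rho=3\cdot4^{-k}$, and its positive half at $\rho=3\cdot16^{-k}$. Given $\alpha_i>0$, choose $\eta^i(0)$ on the orbit of (3.1) through $(\alpha_i,0)$. Then $\eta^i$ meets the first axis at $\rho=\alpha_i9^{-l}$, and its positive half at $\rho=\alpha_i81^{-l}$. We require

$$\alpha_i\notin\mathcal A:=\{3\cdot4^{-k}9^l:k,l\in\mathbb Z\}.$$

*Proof of (1).* The spirals and the solution of (2.4) are unique. As functions of $\rho$, the term $6\xi_2$ has slopes $\pm12,\pm6$, and $8\eta^i_2$ has slopes $\pm12,\pm4$. The term $2\tau-2-\omega$ equals $\min(t-1,0)$.

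For $t<1$ the slopes of $N^i$ are thus odd integers. For $t>1$ the slope vanishes only when $\xi$ and $\eta^i$ are both in the first quadrant or both in the third. In that case

$$N^i=\pm12(\rho_\eta-\rho_\xi),\tag{4.1}$$

where $\rho_\eta$ and $\rho_\xi$ are the radii at which the spirals meet the adjacent half of the first axis. The sign is positive in the first quadrant. This value is nonzero because $\alpha_i\notin\mathcal A$.

So all relay arguments are nonzero almost everywhere, except $w-v$ on $[0,1]$. The multiplier of that relay is $\dot v/3=-2\tau/3$. Hence $(x^*,y^*)$ is unique.

A step of (1.2) can be solved block by block. The variables $\tau,w$ are explicit, $v$ solves a strictly monotone scalar equation, and $\omega$ is then explicit. For a spiral $z$ with previous value $\bar z$, the vector $u$ replacing $\operatorname{Sgn}z$ solves the variational inequality on $[-1,1]^2$ with the strongly monotone map

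$$u\mapsto\mu u+h(\tfrac12I+\beta J)u-\bar z.$$

Finally, the $o_i$ are explicit.

*Proof of (2).* Lemma 2.1 gives uniform convergence of the states. The multipliers therefore converge pointwise wherever the exact relay argument is nonzero, and they are bounded.

It remains to treat the multiplier of $H(w-v)$ on $[0,1]$. For $h>0$ it satisfies

$$(\mu+3h)y_{i+1}=\mu y_i-2h\tau_{i+1},\qquad y_0=0,$$

while $\tau_{i+1}\le0$. Indeed, this recursion stays in $[0,2/3]$, and so gives the unique solution of each step with $w_i-v_i=\mu y_i$. It yields

$$|y_i+\tfrac23\tau_i|\le\tfrac23\Big(\frac{\mu}{\mu+3h}\Big)^i+\tfrac29\mu,$$

so the $L^1$ error is $O(\varepsilon)$. For $h=0$, the equation $\mu\dot y=-2\tau-3y$ gives the same bound. Boundedness then gives convergence in $L^2$.

*Proof of (3).* The set $\mathcal R=\{3\cdot16^{-k}81^l:k\ge1,\ l\ge0\}$ is dense in $(0,\infty)$, since $\log3/\log2$ is irrational. We claim that each $\alpha\in\mathcal R$ has constants $c(\alpha),\varepsilon(\alpha)>0$ such that

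$$\varepsilon\le\varepsilon(\alpha)\ \text{ and }\ \alpha-\varepsilon\le\alpha_i<\alpha\quad\Longrightarrow\quad\|x^h_\mu-x^*\|_C\ge c(\alpha).\tag{4.2}$$

Write $\rho_0=3\cdot16^{-k}=\alpha81^{-l}$, and consider the time window $\frac54\rho_0\le3-t\le\frac74\rho_0$. For small $\varepsilon$, both exact spirals lie in the first quadrant there. By (4.1), $-12\varepsilon\le N^i<0$, so the exact $o_i$ is constant on the window.

Up to the end of the window, the numerical spirals cross the axes a bounded number of times, always transversally. As in Lemma 3.1(c), they differ from the exact spirals by $O(\varepsilon)$, with a constant depending only on $\rho_0$. By (2.5), the numerical value of $N^i$ is at least $\sqrt\varepsilon/3-O(\varepsilon)$ on the window. The numerical $o_i$ therefore increases by $\rho_0/2-O(\varepsilon)$ there. This proves (4.2) with $c(\alpha)=\rho_0/5$.

Now enumerate $\mathcal A$ and fix $\alpha^{(1)},\alpha^{(2)}\in\mathcal R\cap(1,2)$. We choose numbers $\alpha^{(j)}\in\mathcal R$, thresholds $\varepsilon_j$ and intervals $I_j$ recursively.

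- Once $\alpha^{(j)}$ is known, choose $0<\varepsilon_j\le\min(\varepsilon(\alpha^{(j)}),\varepsilon_{j-1}/2)$ so that $\varphi\le c(\alpha^{(j)})$ on $(0,\varepsilon_j]$. For $j=1$, replace $\varepsilon_{j-1}/2$ by $1/2$.
- Once $\varepsilon_{j+1}$ is known, choose a nondegenerate compact interval $I_j\subset[\alpha^{(j)}-\varepsilon_{j+1},\alpha^{(j)})$ that avoids the first $j$ elements of $\mathcal A$. For $j\ge3$, require also $I_j\subset I_{j-2}$.
- Choose $\alpha^{(j+2)}\in\mathcal R$ in the interior of $I_j$.

Let $\alpha_1$ belong to all intervals of odd index, and $\alpha_2$ to all intervals of even index. Neither lies in $\mathcal A$. If $\varepsilon_{j+1}\le\varepsilon\le\varepsilon_j$, then (4.2) applies with $\alpha=\alpha^{(j)}$ and $i\equiv j\pmod2$. The error is at least $c(\alpha^{(j)})\ge\varphi(\varepsilon)$, which proves (3). □

**Remark 4.1.** *Take $\varphi(\varepsilon)=\sqrt\varepsilon$ in Theorem 4.1. The first order conditions (2.14) and (3.6) of [7] then fail along every sequence of parameters tending to zero, with (3.6) taken for the implicit scheme. All other hypotheses of Theorems 2.10 and 3.3 in [7] hold.*

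**Remark 4.2.** *The fixed matrices of Theorem 4.1 cannot be combined with the uniqueness for all initial states in Theorem 3.5. For a fixed relay system with that uniqueness, the proof of Lemma 2.1(c) gives convergence uniformly over each ball of initial states. A diagonal argument over the balls then gives one function $\varphi$ that eventually bounds the error for every $x^0$.*

**Remark 4.3.** *Our results concern the implicit scheme (1.2) and its cases $h=0$ and $\mu=0$. They do not cover the explicit and semi-implicit variants in [7], and we do not claim that the dimensions 20 and 12 are minimal.*
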